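# Near-Optimal Robust Newsvendor Orders for Euclidean Features in Polylogarithmic Time and Nearly Quadratic Space

Claude

*Autonomous unpublished manuscript*

Zhang, Yang and Gao solved the Wasserstein robust feature-based newsvendor over all policies. Their solution, the Shapley policy, reads all $K$ historical feature values for each order. We study how far this cost can be reduced when features lie in Euclidean $\mathbb R^d$ and the holding cost is at most the backorder cost $b$. From an optimal solution of their linear program, and for any fixed $\delta>0$, we construct a policy whose worst-case cost is within $b\varepsilon$ of optimal. It uses $K^{2+\delta}d^2\Lambda^{O(1)}$ storage and $d^2\Lambda^{O(1)}$ real arithmetic operations per order, where $\Lambda$ is logarithmic in $K$, $d$, the scale of the data and $1/\varepsilon$. Two lower bounds accompany the construction. Nearly optimal policies given by averaging or voting over small numbers of shallow decision trees with simple tests can require $K^{2-\delta}$ leaves. Under the Orthogonal Vectors Hypothesis, the Shapley policy itself requires almost linear time per order after any polynomial preprocessing.

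*Key words*: Contextual decision-making, Distributionally robust optimization, Lipschitz extension, Decision trees, Lower bounds

## 1. Introduction

A feature-based ordering policy is trained once and then used many times. Its computational cost therefore includes the work of turning each new feature vector into an order. For an affine policy this work does not grow with the data. For a nonparametric policy it usually does.

Zhang, Yang and Gao (2024) found a nonparametric policy that is exactly optimal against a 1-Wasserstein ball. They solve a linear program with about $K^2$ constraints to obtain orders at the $K$ observed feature values, and extend these orders to new features by a minimax formula. Evaluating the resulting *Shapley policy* involves the distances to all $K$ observations.

Approximate nearest neighbor search is the natural way to avoid this scan. In high dimension, however, its exponents deteriorate as the accuracy improves, and errors in distance become losses in robust cost. This raises a question: *Can robustly optimal orders be computed to high precision, in high dimension, without scanning the data?*

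For Euclidean features they can, provided that one gives up the Shapley formula. Our results are as follows.

(I) We construct a policy within $b\varepsilon$ of optimal that needs nearly quadratic storage, and time per order that is polynomial in $d$ and polylogarithmic in $K$ (Theorem 1). The accuracy enters both bounds only through a power of $\log(1/\varepsilon)$.

(II) The exponent 2 is the right one for forests of low complexity. A ratio $\kappa$ to the optimal robust cost can require about $K^{2\kappa^2/(2\kappa^2-1)}$ leaves (Theorem 2). On the same instances and in the same model, our construction matches this bound as $\kappa\downarrow1$ (Proposition 1).

(III) Under the Orthogonal Vectors Hypothesis, the Shapley policy has no strongly sublinear evaluation algorithm with polynomial preprocessing, even at accuracy $1/(10d)$ (Theorem 3).

The main contribution is (I). Its constants are far too large for practical use.

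### 1.1. Related Literature

**On feature-based policies.** Ban and Rudin (2019) studied affine and kernel methods for the newsvendor, and Sadana et al. (2023) survey the wider area. We take the model and its optimal value from Zhang et al. (2024). An explicit formula for the one-point Lipschitz extension underlying their policy was also given by Oberman (2008).

**On fast extension.** Gottlieb et al. (2017) evaluate an approximate Lipschitz extension in time $\varepsilon^{-O(\mathrm{ddim})}\log K$, where ddim is the doubling dimension. The proximity structures of Har-Peled and Kumar (2014) and Arya et al. (2026) also depend exponentially on dimension. In high dimension, Kushilevitz et al. (2000) answer $(1+\varepsilon)$-approximate nearest neighbor queries quickly using $K^{O(1/\varepsilon^2)}$ space. Cherapanamjeri and Nelson (2021) solve a related extension problem, terminal embedding, in almost linear space and time about $K^{1-\Theta(\varepsilon^2)}$. For nearest neighbors, exponents that depend on $\varepsilon$ are conditionally unavoidable (Rubinstein 2018). We know of no earlier method for Lipschitz extension with polynomial storage and strongly sublinear query time whose exponents are independent of both $d$ and $\varepsilon$.

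**On the techniques.** Gaussian filters come from Becker et al. (2016) and Andoni et al. (2017). Recursive recentering of the data appears in Andoni and Razenshteyn (2015), and random centers in Cherapanamjeri and Nelson (2021). We choose scales by ball growing, as in Awerbuch and Peleg (1990). Our new ingredient is that Lipschitz feasibility makes the filters nearly conserve the number of *pairs* of samples. Theorem 2 adapts the hypercontractive method of Panigrahy et al. (2010) and Andoni et al. (2017). Theorem 3 adapts the standard reduction from orthogonal vectors to nearest neighbor search.

Section 2 states the results. Section 3 derives Theorem 1 from a separation lemma. Section 4 discusses sharpness and a geometric consequence, and Section 5 concludes. The appendices contain the remaining proofs.

## 2. Model Setup and Main Results

### 2.1. The Robust Newsvendor

Features lie in $\mathbb R^d$ with the Euclidean norm, and orders and demands lie in $\mathbb R_+$. The cost is $\Psi(y,z)=h(y-z)_++b(z-y)_+$, where $0\le h\le b$ and $b>0$. The empirical distribution $\widehat{\mathbb P}$ consists of $n$ observations $(x_k,z_{ki})$ with distinct feature values $x_1,\dots,x_K$. Let $\mathcal W$ be the 1-Wasserstein distance for the cost $\|x-x'\|+|z-z'|$. For a measurable policy $f$ and a radius $\rho>0$, put

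$$\mathcal J(f)=\sup_{\mathcal W(\mathbb P,\widehat{\mathbb P})\le\rho}\mathbb E_{\mathbb P}[\Psi(f(X),Z)],\qquad \mathcal J^*=\inf_f\mathcal J(f).$$

Zhang et al. (2024, Theorem 1 and Propositions 1–2) prove that $\mathcal J^*$ is the value of

$$\min_{y\in\mathbb R_+^K,\ L\ge1}\Big\{b\rho L+\frac1n\sum_{k,i}\Psi(y_k,z_{ki}):\ |y_j-y_k|\le L\|x_j-x_k\|\ \ \forall j,k\Big\}.\tag{LP}$$

Given an optimal solution, their Shapley policy orders $y_k$ at $x_k$. At any other $x$ it orders the quantity $y$ that minimizes $\max_k|y-y_k|/\|x-x_k\|$.

Optimality needs less than this. Given a feasible solution of (LP), call $f$ *$\varepsilon$-admissible* if

$$|f(x)-y_k|\le L\|x-x_k\|+\varepsilon\qquad\text{for all }x\in\mathbb R^d\text{ and all }k.\tag{1}$$

**Lemma 1.** *If $(y,L)$ is optimal for* (LP) *and $f$ is $\varepsilon$-admissible, then $\mathcal J(f)\le\mathcal J^*+b\varepsilon$.*

*Proof.* The cost is $b$-Lipschitz in each argument and $L\ge1$. Hence

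$$\Psi(f(x),z)\le\Psi(y_k,z_{ki})+bL\big(\|x-x_k\|+|z-z_{ki}|\big)+b\varepsilon.$$

Integrate over an optimal coupling of $\mathbb P$ and $\widehat{\mathbb P}$. □

### 2.2. Computational Models

Upper bounds count real arithmetic operations, square roots, comparisons and memory accesses. Preprocessing may also draw uniform and Gaussian random variables.

For the first lower bound, fix a class $\mathcal T$ of subsets of $\mathbb R^d$ before seeing the data. A *tree* is a binary decision tree whose nodes test membership in sets from $\mathcal T$ and whose leaves carry constants. Let $D$ be the largest observed demand. We call $f$ a *forest policy* if either

(a) $f$ is the average of trees with leaf values in $[0,D]$, or

(b) there are trees with yes/no leaves such that $f(x)\ge D/2$ exactly when more than half of them say yes.

The forest has *complexity at most $s$* if the number of trees, their depths and the VC dimension of $\mathcal T$ are all at most $s$.

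The second lower bound assumes the *Orthogonal Vectors Hypothesis* (OVH). It concerns two sets of $n$ binary vectors of length $\lceil\log^2n\rceil$. It states that for no $\delta>0$ can a randomized algorithm decide in time $O(n^{2-\delta})$ whether some vector of the first set is orthogonal to some vector of the second. In the usual discrete model, OVH follows from the randomized Strong Exponential Time Hypothesis (Williams 2005). Our reduction applies in whichever model OVH is assumed.

### 2.3. Main Results

Let $\Delta=\max_{j,k}\|x_j-x_k\|$ and $\Lambda=\log_2\big(2Kd(2+L\Delta/\varepsilon)\big)$.

**Theorem 1 (Fast orders).** *For every $\delta>0$ there are a constant $C$ and a randomized algorithm with the following property. Given Euclidean features, a feasible solution of* (LP) *and $\varepsilon>0$, the algorithm uses at most $K^{2+\delta}d^2\Lambda^C$ time and storage. With probability at least $2/3$, it returns a deterministic $\varepsilon$-admissible policy $f$ that can be evaluated at any $x\in\mathbb R^d$ in $d^2\Lambda^C$ operations. If the given solution is optimal, this policy satisfies $\mathcal J(f)\le\mathcal J^*+b\varepsilon$.*

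**Remark 1.** When preprocessing succeeds, (1) holds for all $x$ simultaneously. This is needed because the adversary knows the policy. The Lipschitz constant $L$ is not inflated. The stated time does not include solving (LP).

**Theorem 2 (Size of forests).** *Fix $\kappa\ge1$ and $\delta\in(0,1)$. There is $c>0$ such that the following holds for all large even $K$, with $d=\lceil\ln^2K\rceil$. For every test class there is an instance with $K$ observations, demands in $\{0,2\}$, $h=b=1$ and $\rho=K^{-2}$, on which every forest policy of complexity at most $K^c$ with $\mathcal J(f)\le\kappa\mathcal J^*$ contains a tree with more than*

$$K^{\frac{2\kappa^2}{2\kappa^2-1}-\delta}$$

*leaves.*

**Theorem 3 (The Shapley policy).** *Assume OVH and fix $C\ge1$ and $\delta>0$. No algorithm with preprocessing time $(Kd)^C$ evaluates the Shapley policy on all Euclidean instances, to additive error $1/(10d)$, in time $K^{1-\delta}d^C$. This remains true for instances with $L=1$ and $\Delta\le\sqrt d$.*

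On the latter instances and at the same accuracy, Theorem 1 takes $d^2\log^{O(1)}(Kd)$ operations per order.

## 3. Proof of Main Results

This section proves Theorem 1. Theorems 2 and 3 are proved in Appendix B. Constants hidden in $\Lambda^{O(1)}$ depend only on $\delta$.

### 3.1. Separating Low Samples from High Samples

Multiply orders by $4/\varepsilon$ and features by $4L/\varepsilon$. We may then assume that $L=1$ and $\varepsilon=4$. Write $\Delta'$ for the new diameter.

A *query* $q=(x,y)$ consists of a feature and a trial order, which we call its height. For $y_i\ne y$, define the *slack*

$$\sigma_i(q)=\frac{\|x-x_i\|^2-(y-y_i)^2}{2|y-y_i|}.$$

Negative slack at a sample with $y_i<y$ shows that the trial order is too large. Negative slack at a sample with $y_i>y$ shows that it is too small.

A *block* consists of nonempty index sets $\mathcal A,\mathcal B$, a height $\bar y$ and a number $R>0$ such that

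$$R\le\min\{\bar y-y_k,\ y_j-\bar y\}\le5R\qquad\text{for all }k\in\mathcal A,\ j\in\mathcal B.\tag{2}$$

**Lemma 2 (Separation).** *Fix $\delta>0$. For every integer $\Lambda\ge7$ there is an integer $t$, with $2\le t\le\Lambda^{O(1)}$, for which the following holds. Consider a block with $N_0=|\mathcal A||\mathcal B|\le2^\Lambda$. Call a query decisive if $|y-\bar y|\le R/t$, all slacks in the block are at most $2^\Lambda$, and $\sigma_{i^*}(q)<-1$ for some $i^*\in\mathcal A\cup\mathcal B$.*

*In expected time $d\Lambda^{O(1)}N_0^{1+\delta/2}$ one can sample a binary decision tree with these properties.*

(i) *[Correctness] For each fixed decisive query, the tree names the side containing $i^*$ with probability at least $2/3$.*

(ii) *[Speed] Its depth is $\Lambda^{O(1)}$. Each test takes $O(d)$ operations and, for fixed $y$, is a Boolean combination of $O(1)$ quadratic inequalities in $x$.*

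The proof is in Appendix A.

*Proof of Theorem 1.* Replace $\Lambda$ by $\lceil10\Lambda\rceil$, and translate orders so that $\min_ky_k=0$.

**Step 1: Finitely many queries.** Project the input $x$ onto the ball of radius $\Delta'$ about $x_1$, which contains all samples. Round the result to the grid $d^{-1/2}\mathbb Z^d$. The resulting point $x'$ satisfies

$$\|x'-x_i\|\le\min\{\|x-x_i\|,\ 2\Delta'\}+1.$$

We use only integer heights between $0$ and $\lceil\Delta'\rceil$. There are thus $2^{O(d\Lambda)}$ possible queries $(x',y)$.

Call $i$ *violated* if $|y-y_i|>\|x'-x_i\|+2$. Factoring the numerator of the slack shows that a violated sample has $\sigma_i<-1$.

**Step 2: Blocks.** For every $R\in\{1,2,4,\dots\}$ with $R\le\Delta'$, and every $\bar y\in(R/t)\mathbb Z$, form

$$\mathcal A=\{k:R\le\bar y-y_k\le5R\},\qquad\mathcal B=\{j:y_j-\bar y\ge R\}.$$

Form also the mirror block, in which the upper bound $5R$ is imposed on $\mathcal B$ instead. Discard blocks with an empty side. For each $R$, a sample lies on the bounded side of $O(t)$ blocks. Therefore $\sum N_0=O(t\Lambda K^2)$ and

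$$\sum N_0^{1+\delta/2}=O(t\Lambda K^{2+\delta}).$$

For each block, take the majority of an odd number $O(d\Lambda)$ of independent trees from Lemma 2. By Hoeffding's inequality and a union bound, with probability at least $0.9$ every majority is correct on every decisive query from Step 1. Stop the construction if it exceeds ten times the bound on its expected time. This gives the claimed time, storage and success probability.

**Step 3: One comparison.** Given $(x',y)$, consult for each $R$ the two blocks whose height $\bar y$ is the largest multiple of $R/t$ not exceeding $y$. All slacks in these blocks are at most $(2\Delta'+1)^2\le2^\Lambda$. So if a block contains a violated sample, its majority names that sample's side. The side not named is therefore free of violated samples, and we call its members *cleared*.

Suppose that $y_k<y-2$ and $y_j>y+2$. Choose $R$ with

$$2R\le\min\{y-y_k,\ y_j-y\}<4R.$$

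One of the two consulted blocks at this scale contains both $k$ and $j$, so at least one of them is cleared. It follows that either every sample below $y-2$ is cleared, or every sample above $y+2$ is cleared. The cleared sets are $O(\Lambda)$ intervals in the sorted list of orders, so we can find a valid alternative in time $\Lambda^{O(1)}$.

**Step 4: Bisection.** Start with $y^-=0$ and $y^+=\lceil\max_ky_k\rceil$. Maintain that no sample below $y^-$ is violated at $(x',y^-)$, and that no sample above $y^+$ is violated at $(x',y^+)$. Step 3 lets us move one endpoint to the rounded midpoint. After $O(\Lambda)$ comparisons, $y^+-y^-\le1$. Output $f(x)=y^-$. Then

$$|f(x)-y_k|\le\|x'-x_k\|+3\le\|x-x_k\|+4,$$

which is (1). The policy is measurable and at least $\min_k y_k$, so it is nonnegative in the original units.

An evaluation traverses $O(d\Lambda^3)$ trees, each in $d\Lambda^{O(1)}$ operations. Rounding and block lookup are done by binary search. Lemma 1 completes the proof. □

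### 3.2. Intuition Behind the Exponent

At height $y$, sample $i$ has negative slack on the open ball of radius $|y-y_i|$ about $x_i$. The constraints of (LP) say that every ball of a low sample is disjoint from every ball of a high sample. Deciding whether $x$ lies in a ball is a near neighbor problem. We only need to rule out one of the two families.

A node of our tree makes about $e^{p^2/2}$ Gaussian guesses for the position of the query, where $p$ is a normalized distance. Each guess leads to a child containing the samples that look relevant. By disjointness, a given low–high pair looks relevant for at most about an $e^{-p^2/2}$ fraction of the guesses. The children together therefore hold about as many pairs as their parent, although the child visited by the query holds far fewer. The size of the tree is then close to the initial number of pairs.

## 4. Discussions

### 4.1. Sharpness in the Forest Model

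The instances that prove Theorem 2 have features on the unit sphere, at mutual distances at least 1.

**Proposition 1.** *Fix $\kappa>1$ and $\delta>0$. For large $K$ there is a test class for which each of these instances has a forest policy of complexity $\log^{O(1)}K$, with at most $K^{2+\delta}$ leaves in total and $\mathcal J(f)\le\kappa\mathcal J^*$.*

*Proof.* The demand vector $z$ has Lipschitz constant $L_z\in[1,2]$. Every feasible $(y,L)$ satisfies $L\ge L_z-2\|y-z\|_\infty$, so its objective is at least

$$\rho L_z+(1/K-2\rho)\|y-z\|_\infty.$$

Thus $(z,L_z)$ is optimal and $\mathcal J^*\ge\rho$.

Run the construction above with $\delta/2$ and with the largest $\varepsilon\le(\kappa-1)\rho$ for which $4/\varepsilon$ is an integer. Then $\Lambda=O(\log K)$. In Step 1, use the unit ball and the grid of mesh $\varepsilon/(8\sqrt d)$ in the original units. Neither depends on the data.

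Make the first comparison at the original height 1, using the single block formed by all low and all high samples. Then $f(x)\ge1$ exactly when that block's majority names the high side, as required in (b). By Lemma 2(ii), its tests, composed with the fixed projection and rounding, belong to a class of VC dimension $O(d^2)$. The size and depth bounds follow from the same lemma. □

### 4.2. Separating Two Families of Balls

Suppose that $K$ balls in $\mathbb R^d$, with radii $r_k$, are colored red and blue, and that no red ball meets a blue one. Delete duplicates and balls contained in others. Set $y_k=-r_k$ for red balls and $y_k=r_k$ for blue ones. These values are 1-Lipschitz, and the construction is unaffected by translating them. By (1), the sign of $f(x)$ gives the color of every point lying more than $\varepsilon$ inside a ball. This classification problem therefore has the time and storage bounds of Theorem 1, with no gap required between the two colors.

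## 5. Concluding Remarks

For Euclidean features, robustly optimal orders can be computed to high precision in time polylogarithmic in the sample size, using storage close to the size of the training program.

The results have four limitations. The construction uses an inner product, and we prove nothing for other norms. It requires $\varepsilon>0$. Its policy is piecewise constant, so it does not retain the Lipschitz continuity of the Shapley policy. Finally, the quadratic lower bound concerns forests and does not cover arbitrary data structures. It would be interesting to know whether a globally $L$-Lipschitz extension can be evaluated equally quickly.

## References

Andoni A, Laarhoven T, Razenshteyn I, Waingarten E (2017) Optimal hashing-based time-space trade-offs for approximate near neighbors. *Proc. SODA*.

Andoni A, Razenshteyn I (2015) Optimal data-dependent hashing for approximate near neighbors. *Proc. STOC*.

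Arya S, Mount DM, Vigneron A, Xia J (2026) Space-time tradeoffs for proximity searching in doubling spaces. arXiv:2611.36466.

Awerbuch B, Peleg D (1990) Sparse partitions. *Proc. FOCS*.

Ban GY, Rudin C (2019) The big data newsvendor: Practical insights from machine learning. *Operations Research* 67(1):90–108.

Becker A, Ducas L, Gama N, Laarhoven T (2016) New directions in nearest neighbor searching with applications to lattice sieving. *Proc. SODA*.

Cherapanamjeri Y, Nelson J (2021) Terminal embeddings in sublinear time. arXiv:2110.08691.

Gottlieb LA, Kontorovich A, Krauthgamer R (2017) Efficient regression in metric spaces via approximate Lipschitz extension. *IEEE Transactions on Information Theory* 63(8). arXiv:1111.4470.

Har-Peled S, Kumar N (2014) Robust proximity search for balls using sublinear space. arXiv:1401.1472.

Kushilevitz E, Ostrovsky R, Rabani Y (2000) Efficient search for approximate nearest neighbor in high dimensional spaces. *SIAM Journal on Computing* 30(2).

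Oberman AM (2008) An explicit solution of the Lipschitz extension problem. *Proceedings of the AMS* 136(12).

O'Donnell R (2014) *Analysis of Boolean Functions* (Cambridge University Press).

Panigrahy R, Talwar K, Wieder U (2010) Lower bounds on near neighbor search via metric expansion. *Proc. FOCS*.

Rubinstein A (2018) Hardness of approximate nearest neighbor search. *Proc. STOC*.

Sadana U, Chenreddy A, Delage E, Forel A, Frejinger E, Vidal T (2023) A survey of contextual optimization methods for decision making under uncertainty. arXiv:2306.10374.

Williams R (2005) A new algorithm for optimal 2-constraint satisfaction and its implications. *Theoretical Computer Science* 348(2–3).

Zhang L, Yang J, Gao R (2024) Optimal robust policy for feature-based newsvendor. *Management Science* 70(4).

## Appendix A: Proof of Lemma 2

### A.1. Coordinates Around a Pair

Fix a block, a number $t\ge2$, and a query $q=(x,y)$ for which $\theta=y-\bar y$ satisfies $|\theta|\le R/t$. Put $s_i=1$ on $\mathcal A$ and $s_i=-1$ on $\mathcal B$, and define

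$$R_i=|\bar y-y_i|,\qquad T_i=|y-y_i|=R_i+s_i\theta,\qquad w_i(q)=\frac{x-x_i}{y-y_i}.$$

Then $R/2\le R_i/2\le T_i\le3R_i/2$ and $\sigma_i(q)=\frac{T_i}2(\|w_i(q)\|^2-1)$.

For $k\in\mathcal A$ and $j\in\mathcal B$ we have $T_kw_k+T_jw_j=x_j-x_k$, so

$$T_k\|w_k\|^2+T_j\|w_j\|^2=\frac{\|x_j-x_k\|^2}{T_k+T_j}+\frac{\|w_k-w_j\|^2}{1/T_k+1/T_j}.$$

Feasibility gives $\|x_j-x_k\|\ge y_j-y_k=T_k+T_j$. Therefore

$$\sigma_k(q)+\sigma_j(q)\ \ge\ \frac{\|w_k(q)-w_j(q)\|^2}{2(1/T_k+1/T_j)}\ \ge\ \frac R8\|w_k(q)-w_j(q)\|^2.\tag{A.1}$$

For a pair $P=(k,j)\in\mathcal A\times\mathcal B$, define

$$w_P=\frac{x_j-x_k}{y_j-y_k},\qquad x_P=x_k+(\bar y-y_k)w_P,\qquad q_P=(x_P,\bar y).$$

Relative to $P$, a sample $i$ has coordinates $(a_i,u_i)$ and the query has coordinates $(v,\eta)$:

$$a_i=\sigma_i(q_P),\qquad u_i=w_i(q_P)-w_P,$$

$$v=x-x_P-\theta w_P,\qquad\eta=\langle w_P,v\rangle+\tfrac\theta2(\|w_P\|^2-1).$$

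Since $x_P-x_i=s_iR_i(w_P+u_i)$, we have

$$w_i(q)=w_P+\frac{s_iv+R_iu_i}{T_i}.\tag{A.2}$$

Substituting into the formula for the slack and subtracting $a_i=\frac{R_i}2(\|w_P+u_i\|^2-1)$ gives

$$\sigma_i(q)=a_i+s_i\eta+\frac{R_i}{T_i}\Big(\frac{\|v\|^2}{2R_i}+s_i\langle v,u_i\rangle-\frac{s_i\theta}2\|u_i\|^2\Big).\tag{A.3}$$

Call $P$ *$g$-tight at $q$* if both its members have slack at most $g$ at $q$. Put $C_0=1300$.

**Lemma A.1.** *Suppose that $P$ is $g$-tight at $q$, where $g>0$.*

(i) *We have $|\eta|\le g$ and $\|v\|\le5\sqrt{gR}$.*

(ii) *If $g'\ge g$ and $\min\{\sigma_i(q),a_i\}\le g'$, then $\max\{\sigma_i(q),a_i\}\le C_0g'$ and $\|u_i\|^2\le C_0g'/R$.*

*Proof.* The members of $P$ have $u_k=u_j=0$. They also have $a_k,a_j\ge0$, because $\|w_P\|\ge1$. By (A.3),

$$a_k+\eta+\frac{\|v\|^2}{2T_k}\le g,\qquad a_j-\eta+\frac{\|v\|^2}{2T_j}\le g.$$

Thus $|\eta|\le g$ and $a_k+a_j\le2g$. Adding the inequalities and using $\min\{T_k,T_j\}\le11R/2$ gives $\|v\|^2\le22gR$. This proves (i).

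For (ii), let $i'$ be the member of $P$ on the side opposite to $i$. If $a_i\le g'$, then (A.1) at $q_P$ gives $\|u_i\|^2\le24g'/R$. If $\sigma_i(q)\le g'$, then (A.1) at $q$ gives $\|w_i(q)-w_{i'}(q)\|\le4\sqrt{g'/R}$. By (A.2),

$$\tfrac23\|u_i\|\le4\sqrt{g'/R}+4\|v\|/R\le24\sqrt{g'/R}.$$

In both cases $\|u_i\|\le36\sqrt{g'/R}$. Now (A.3) yields

$$|\sigma_i(q)-a_i|\le g'+2(12.5+180+324)g'=1034g'.\qquad\square$$

### A.2. Construction

Set

$$m=\lceil32/\delta\rceil+1,\qquad\gamma=C_0^{-2m},\qquad C_1=(C_0+6)^2,$$

$$\lambda=C_1(1+2\sqrt{\ln\Lambda}),\qquad t=\lceil16mC_1^2\lambda/\gamma^2\rceil,\qquad M=\lceil e^{\lambda t}\rceil,\qquad\tau=M^{-m}.$$

Since $t=O_\delta(\sqrt{\ln\Lambda})$, both $M$ and $e^{(5t+1)^2/2}$ are $\Lambda^{O(1)}$. Also, $M$ is at least each of

$$\Lambda^4,\qquad\Lambda+m+1,\qquad(5t+1)(2t+1),\qquad4e^{5t+1/2}.$$

Each node holds sets $A\subseteq\mathcal A$ and $B\subseteq\mathcal B$ and has *weight* $N=|A||B|$. The root holds the whole block. If $A=\emptyset$, the node is a leaf naming $\mathcal B$. Otherwise, if $B=\emptyset$, it is a leaf naming $\mathcal A$. A node of positive weight is expanded with fresh randomness as follows.

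**Step 1: Anchors.** For each scale $g=g_\ell=C_0^{2\ell}$, with $0\le\ell\le\Lambda+m$, draw $M/\tau$ independent uniform pairs $P\in A\times B$. For each draw, let $A_P\subseteq A$ and $B_P\subseteq B$ consist of the samples with $a_i\le C_0g$, and put $N_P=|A_P||B_P|$. Accept the draw as an *anchor* independently with probability $\min\{1,M\tau N/N_P\}$, read as 1 if $N_P=0$.

**Step 2: Branches.** For an anchor $P$ of scale $g$, put $\nu=\sqrt{gR}/t$. For all integers $0\le p\le5t$ and $-t\le p'\le t$, draw $\lceil3Me^{(p+1)^2/2}\rceil$ independent vectors $W\sim\mathcal N(0,\nu^2I_d)$. Each vector defines a branch. A query passes the branch's test if $P$ is $g$-tight at the query and

$$p\le\frac{\|v\|}\nu<p+1,\qquad p'\le\frac{t\eta}g<p'+1,\qquad p\le\frac{\langle W,\omega\rangle}\nu\le p+1.\tag{A.4}$$

Here $\omega=v/\|v\|$, or a fixed unit vector if $v=0$.

**Step 3: Children.** The child on this branch holds those $i\in A_P\cup B_P$ for which

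$$\hat\sigma_i:=a_i+\frac{s_ip'g}t+s_i\langle W,u_i\rangle+\frac{p^2\nu^2}{2R_i}\ \le\ \frac{\lambda g}t.\tag{A.5}$$

If its weight exceeds $M\tau N$, replace it by an arbitrarily labeled leaf.

Order the branches by increasing scale, then by anchor, and then in the order drawn. A query follows the first branch whose test it passes. If there is none, it receives an arbitrary answer.

A node has $\Lambda^{O(1)}$ branches. Weights shrink by a factor of at least $M^{m-1}$, so there are at most $\Lambda+1$ levels of internal nodes. Writing each list of branches as a chain of binary tests proves Lemma 2(ii). The last condition in (A.4) becomes quadratic after checking the sign and squaring.

### A.3. Size

Fix an anchor $P$, integers $p,p'$, and any pair $(k,j)\in A_P\times B_P$. Put $u=u_k-u_j$ and $\chi=1/R_k+1/R_j$. By (2), $\chi\ge1/(5R)$. Applying (A.1) at $q_P$ gives

$$\hat\sigma_k+\hat\sigma_j\ge\frac{\|u\|^2}{2\chi}+\langle W,u\rangle+\frac{\chi p^2\nu^2}2.$$

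If both samples satisfy (A.5), the left side is at most

$$2\lambda g/t=2\lambda t\nu^2/R\le10\lambda t\chi\nu^2.$$

When $p^2>20\lambda t$, this requires

$$-\langle W,u\rangle\ \ge\ \frac{\|u\|^2}{2\chi}+\frac{\chi\nu^2}2(p^2-20\lambda t)\ \ge\ \nu\|u\|\sqrt{p^2-20\lambda t}.$$

The first inequality is impossible if $u=0$. Otherwise the Gaussian tail bound applies. Hence

$$\Pr\{\text{both samples are retained}\}\le e^{-(p^2-20\lambda t)/2}\le M^{10}e^{-p^2/2}.\tag{A.6}$$

This bound is trivial when $p^2\le20\lambda t$.

For the given $P,p,p'$, the expected number of branches retaining the pair is therefore at most $4M^{11}e^{p+1/2}\le M^{12}$. There are at most $M$ choices of $(p,p')$ and at most $M$ scales. At each scale, the expected sum of $N_P$ over anchors is at most $(M/\tau)M\tau N=M^2N$. Thus the children of a node have expected total weight at most $M^{16}N$.

Internal nodes occur at depth $r$ only if $M^{(m-1)r}\le N_0$. Their expected total weight at that depth is at most

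$$M^{16r}N_0\le N_0^{1+16/(m-1)}\le N_0^{1+\delta/2}.$$

Expanding a node takes $d\Lambda^{O(1)}(|A|+|B|)\le d\Lambda^{O(1)}N$ operations. Summing over levels gives the time bound of Lemma 2.

### A.4. Correctness

Fix a decisive query $q$, and suppose that it has reached an internal node holding $i^*$. We show that, except with probability $2\Lambda^{-2}$, it moves to a child that holds $i^*$ and has weight at most $M\tau N$.

**An anchor exists at a suitable scale.** Let $N(g)$ be the number of pairs in $A\times B$ that are $g$-tight at $q$. By (A.1), every sample on the side opposite to $i^*$ has slack greater than 1. Hence $N(g_0)=0$, while $N(g_\Lambda)=N$.

Let $\ell_0\in[1,\Lambda]$ be the least index with $N(g_{\ell_0})\ge\tau N$. Since $M^m\tau=1$, some $\ell\in[\ell_0,\ell_0+m-1]$ satisfies

$$N(g_{\ell+1})\le MN(g_\ell).$$

If a pair $P$ drawn at scale $g_\ell$ is $g_\ell$-tight, Lemma A.1(ii) gives $N_P\le N(C_0^2g_\ell)\le MN(g_\ell)$. Each draw at this scale is therefore both tight and accepted with probability at least

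$$\frac{N(g_\ell)}N\min\Big\{1,\frac{\tau N}{N(g_\ell)}\Big\}=\tau.$$

Except with probability $e^{-M}$, a tight anchor exists at this scale.

Condition on the anchors and on this event. Let $P$ be the first anchor that is tight at its own scale $g$. Then $g\le g_\ell$, so $\gamma g\le g_{\ell_0-1}$ and

$$N(\gamma g)<\tau N.\tag{A.7}$$

**The estimates are accurate.** By Lemma A.1(i), the first two conditions of (A.4) determine integers $p,p'$ in the permitted ranges. Each of the corresponding vectors $W$ passes the third condition with probability at least $(2\pi)^{-1/2}e^{-(p+1)^2/2}$. Some vector passes, except with probability $e^{-M}$.

Condition on this event and let $W$ be the first vector that passes. The selection depends only on components along $\omega$. Thus the component of $W$ orthogonal to $\omega$ is still Gaussian, with variance $\nu^2$ in each direction. The component of $W-v$ along $\omega$ has length at most $\nu$.

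Let $i\in A_P\cup B_P$. Lemma A.1(ii) gives $\|u_i\|\le C_0\sqrt{g/R}$. Passing from (A.3) to (A.5) introduces four errors:

- Replacing $R_i/T_i$ by 1 and dropping the term containing $\theta$ costs at most $t^{-1}(\|v\|/\sqrt R+\sqrt R\|u_i\|)^2\le(5+C_0)^2g/t$. Here we use $|R_i/T_i-1|\le2/t$.
- Rounding $\eta$ costs at most $g/t$.
- Replacing $\|v\|^2$ by $p^2\nu^2$ costs at most $(2p+1)\nu^2/(2R)\le6g/t$.
- Replacing $\langle v,u_i\rangle$ by $\langle W,u_i\rangle$ costs at most $C_0(1+|\xi_i|)g/t$, where $\xi_i$ is standard normal.

Consequently,

$$|\hat\sigma_i-\sigma_i(q)|\le C_1(1+|\xi_i|)\,g/t.\tag{A.8}$$

We use the bound $\Pr\{|\xi_i|>z\}\le e^{-z^2/2}$ for $z\ge0$. No independence among the $\xi_i$ is needed.

**The witness survives.** Lemma A.1(ii) gives $i^*\in A_P\cup B_P$. Since $\sigma_{i^*}(q)<0$, inequality (A.8) shows that $i^*$ satisfies (A.5) unless $|\xi_{i^*}|>2\sqrt{\ln\Lambda}$. This has probability at most $\Lambda^{-2}$.

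**The weight decreases.** If a sample with $\sigma_i(q)>\gamma g$ is retained, then

$$C_1|\xi_i|>\gamma t-\lambda-C_1\ge\gamma t/2.$$

This has probability at most $e^{-\gamma^2t^2/(8C_1^2)}\le e^{-2m\lambda t}\le\tau$. Every pair in the child either is $\gamma g$-tight or contains such a sample. By (A.7), the child's expected weight is at most $3\tau N$. It exceeds $M\tau N$ with probability at most $3/M$.

The total failure probability at the node is at most $2e^{-M}+\Lambda^{-2}+3/M\le2\Lambda^{-2}$. Over all levels it is at most $2(\Lambda+1)/\Lambda^2<1/3$. If no failure occurs, the query ends at a leaf of weight zero that holds $i^*$. That leaf names the side containing $i^*$. □

## Appendix B: Proofs of the Lower Bounds

*Proof of Theorem 2.* Put $E=2\kappa^2/(2\kappa^2-1)$ and $S=K^{E-\delta}$. Since $1/E=1-1/(2\kappa^2)$, we can choose $r,\alpha,\beta\in(0,1)$ such that

$$1-\alpha^2<r^2<\frac1{2\kappa^2},\qquad\zeta:=1-\alpha^2(1+\beta)(E-\delta)>0.$$

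Fix $0<c<\zeta/(6+1/\beta)$, and put $s=K^c$ and $\epsilon=1/(16s)$. We may assume that $\mathcal T$ has VC dimension at most $s$.

Draw $x_1,\dots,x_K$ independently from the uniform measure $\mu$ on $\Omega=\{\pm d^{-1/2}\}^d$. Give the first half demand $z_k=0$ and the second half demand $z_k=2$. By Hoeffding's inequality, with probability tending to one all mutual distances are $\sqrt2+o(1)$. Taking $y=z$ in (LP) then gives $\mathcal J^*\le(\sqrt2+o(1))\rho$.

**Step 1: A good forest distinguishes two distributions.** Suppose that $\mathcal J(f)\le\kappa\mathcal J^*$. If $\|x-x_k\|\le r$, the adversary can move mass $\rho/r\le1/K$ from $(x_k,z_k)$ to $(x,z_k)$. Therefore

$$|f(x)-z_k|\le r\kappa(\sqrt2+o(1)),$$

and the right side is bounded by a constant less than 1.

In case (a), subtract 1 from each tree. In case (b), encode yes and no as $1$ and $-1$. All trees now take values in $[-1,1]$. For large $K$, their mean is at most 0 on the radius-$r$ balls around low samples, and at least $1/s$ on those around high samples.

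For $z\in\{0,2\}$, define a distribution $\pi_z$ on $\Omega$ as follows. Choose a uniform sample $x_k$ with demand $z$, and flip each coordinate independently with probability $(1-\alpha)/2$, obtaining $x'$. We evaluate the trees at $\alpha x'$. The quantity

$$\|\alpha x'-x_k\|^2=1+\alpha^2-2\alpha\langle x',x_k\rangle$$

has mean $1-\alpha^2$ and exceeds $r^2$ with probability $e^{-\Omega(d)}=o(1/K)$. Hence some tree has expectations under $\pi_2$ and $\pi_0$ that differ by at least $1/(2s)$. Its two leaf distributions are at total variation distance at least $1/(4s)$.

**Step 2: Small trees cannot distinguish them.** Identify a leaf with the set $U$ of those $x'\in\Omega$ for which $\alpha x'$ reaches it. By Sauer's lemma, $\mathcal T$ has at most $(2^d+1)^s$ traces on $\alpha\Omega$. All possible leaves of depth at most $s$ thus belong to a family of $e^{O(ds^2)}$ sets that is independent of the data.

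Fix $U$ in this family with $\mu(U)\ge\epsilon/S$. Let $T_\alpha$ be the averaging operator of the coordinate flips, and put $\psi=T_\alpha\mathbf 1_U/\mu(U)$, so that $\mathbb E_\mu\psi=1$. The hypercontractive inequality (O'Donnell 2014, Chapter 10) states that

$$\|T_\alpha\phi\|_{L^{1+\beta}(\mu)}\le\|\phi\|_{L^{1+\alpha^2\beta}(\mu)}\qquad\text{for all }\phi:\Omega\to\mathbb R.$$

It gives $\mathbb E_\mu\psi^{1+\beta}\le\mu(U)^{-\alpha^2\beta(1+\beta)}$. Set

$$\Theta=\epsilon^{-1/\beta}(S/\epsilon)^{\alpha^2(1+\beta)}\le K^{1-\zeta}(16s)^{2+1/\beta}.$$

Then

$$1\ge\mathbb E_\mu\min\{\psi,\Theta\}\ge1-\Theta^{-\beta}\mathbb E_\mu\psi^{1+\beta}\ge1-\epsilon.$$

The ratio $\pi_z(U)/\mu(U)$ is the average of $K/2$ independent copies of $\psi$. Applying the lower-tail Chernoff bound to the truncated variables gives

$$\Pr\{\pi_z(U)<(1-2\epsilon)\mu(U)\}\le\exp\Big(-\frac{K\epsilon^2}{4\Theta}\Big)\le\exp\Big(-\frac{K^\zeta}{4(16s)^{4+1/\beta}}\Big).$$

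By the choice of $c$, a union bound covers all such $U$ and both values of $z$ with probability tending to one. Fix data for which these inequalities and the distance estimates all hold.

In a tree with at most $S$ leaves, the leaves with $\mu(U)<\epsilon/S$ have total measure at most $\epsilon$. Therefore

$$\sum_U\min\{\pi_0(U),\pi_2(U)\}\ge(1-2\epsilon)(1-\epsilon)\ge1-3\epsilon.$$

Its leaf distributions are at total variation distance at most $3\epsilon<1/(4s)$. The tree from Step 1 must consequently have more than $S$ leaves. □

*Proof of Theorem 3.* Take distinct vectors $a_1,\dots,a_{K-1}\in\{0,1\}^{d'}$ and let $d=3d'$. Use the features $x_k=(a_k,\mathbf 1-a_k,0)$ with demand 0, and the feature $x_K=0$ with demand 1. Let $h=b=1$. The demands are 1-Lipschitz, so the unique optimum of (LP) is $y=z$, $L=1$. Also $\Delta\le\sqrt d$.

For $u\in\{0,1\}^{d'}$, put $x=(-u,0,\mathbf 1-u)$. Then

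$$\|x-x_K\|^2=d',\qquad\|x-x_k\|^2=2d'+2\langle a_k,u\rangle\quad(k<K).$$

With $r=\min_{k<K}\|x-x_k\|$, the Shapley order minimizes $\max\{|y|/r,\ |1-y|/\sqrt{d'}\}$. It therefore equals $r/(r+\sqrt{d'})$.

If $u$ is orthogonal to some $a_k$, this order is $\sqrt2/(1+\sqrt2)$. Otherwise it is larger by at least

$$\frac{\sqrt{2+2/d'}-\sqrt2}{(1+\sqrt2)(1+\sqrt{2+2/d'})}\ge\frac1{13d'}>\frac2{10d}.$$

An evaluation with error $1/(10d)$ distinguishes the two cases.

Now take an orthogonal vectors instance of size $n$ and remove duplicates. Split the first set into groups of about $n^{1/(2C)}$ vectors, preprocess each group, and query every group with every vector of the second set. Up to logarithmic factors, including repetitions if the evaluator is randomized, the total time is $n^{3/2}+n^{2-\delta/(2C)}$. This contradicts OVH. □
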